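\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,array,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Polar}{Polar}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sparse PCA via Rotation and Truncation Can Have No Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SPCArt, due to Hu, Pan, Wang and Wu, computes sparse loadings by alternating a normalized truncation with a Procrustes rotation. Its authors asked whether truncation by energy has an objective function. We show that in general it has none. For every number $r\ge2$ of loadings and every sufficiently large dimension $p$, there is an open set of inputs on which the algorithm has no fixed point and fails to converge from every start. The same holds for normalized hard thresholding at the recommended threshold $1/\sqrt p$. Both facts come from a classification of two families of rules: entrywise thresholding at scale $1/\sqrt p$, and removal of a fixed fraction of $\sum_j|z_j|^\gamma$ with $0\le\gamma\le2$. In these families, only soft thresholding and truncation by sparsity have an objective on all inputs where they are defined. With any other rule in them, SPCArt with $r\ge2n$ loadings can be made to follow, to any accuracy, any smooth flow in dimension $n\ge2$ that enters the unit ball along its boundary. These constructions use small steps. We also give two explicit $5\times2$ inputs on which the loadings jump forever by more than twenty times the published stopping tolerance.
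\end{abstract}

\section{Introduction}
Sparse principal component analysis (sparse PCA) looks for loadings that involve few variables and still describe the leading principal subspace. Many algorithms for it alternate a linear-algebra step with a truncation. The truncation is easy to exchange, so it is natural to ask which choices preserve the guarantees of the algorithm.

\subsection{SPCArt}
Let $V\in\R^{p\times r}$, with $V^TV=I$, hold the leading PCA loadings. SPCArt \cite{hu} starts from $R=I$ and repeats
\begin{equation}\label{eq:alg}
Z=VR^T,\qquad X_i=\frac{T(Z_i)}{\|T(Z_i)\|}\quad(1\le i\le r),\qquad R\leftarrow\Polar(X^TV).
\end{equation}
Here subscripts denote columns, and $\Polar$ is the orthogonal factor of a polar decomposition. Four truncations $T$ are proposed in \cite{hu}: soft thresholding (T-$\ell_1$), hard thresholding (T-$\ell_0$), removal of a fixed number of smallest entries (T-sp), and removal of the smallest entries up to a fraction $\lambda$ of the energy (T-en).

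\subsection{The Missing Objective}
The four types have different justifications.
\begin{itemize}
\item T-$\ell_1$ and T-sp. Both steps of (\ref{eq:alg}) minimize one function exactly.
\item T-$\ell_0$. This is so if the division by $\|T(Z_i)\|$ is omitted. Algorithm 1 of \cite{hu} keeps the division, which made little difference in the experiments there. In this paper, T-$\ell_0$ always means the normalized version.
\item T-en. It controls the angle between $X_i$ and $Z_i$ directly, but it was introduced without an objective. Finding one is the second of the two questions that close \cite{hu}.
\end{itemize}
To rule out every objective, it is not enough to show that some natural function fails to decrease. We remove the point at which an objective would attain its minimum.

\subsection{Our Results}
We study two families of rules, defined in Section~\ref{sec:types}, which together contain the four types. We call T-sp and the multiples of T-$\ell_1$ \emph{exceptional}, and all other members \emph{ordinary}. There are three contributions.

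(1) For every ordinary rule, every $r\ge2$ and all large $p$, we construct inputs on which the stationarity residual is at least $c>0$ at \emph{every} rotation (Theorem~\ref{th:lower}). These inputs fill a ball whose radius, like $c$, does not depend on $p$. They admit no fixed point and no objective. Thus the two objectives that \cite{hu} gives for (\ref{eq:alg}) cannot be extended to any further rule in either family.

(2) With any ordinary rule and $r\ge2n\ge4$, suitable inputs make SPCArt perform approximate Euler steps for any prescribed smooth vector field on $\R^n$ that points into the unit ball at its boundary (Theorem~\ref{th:sim}).

(3) For T-en with $\lambda=0.09$, and for T-$\ell_0$ with its default threshold, we give $5\times2$ inputs on which the convergence test of \cite{hu} is never met (Proposition~\ref{pr:ex}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the general results, and Section~\ref{sec:view} explains their common source. Section~\ref{sec:ex} gives the explicit examples, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

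\section{Related Work}\label{sec:related}
The relevant work falls into five groups.

\emph{1. Monotone methods.} The generalized power method \cite{gpower} and the conditional gradient framework of Luss and Teboulle \cite{luss} cover many sparse PCA iterations that increase a convex function. Jennrich \cite{jennrich} uses polar steps and a symmetry condition for stationarity in factor rotation. Our Proposition~\ref{pr:pos} is an instance of these arguments, included to complete the classification.

\emph{2. Normalization and truncation by energy.} Shams Solari \cite{solari} observes that the block $\ell_1$ model of \cite{gpower} leads either to a sum of norms or to a sum of squared norms, and that the reweighting changes the fixed points. This is the closest earlier observation to our result on T-$\ell_0$. In that setting both versions have an objective. Xu, Yang and Zhang \cite{xu} reuse T-en as a postprocessing step.

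\emph{3. Counterexamples for sparse algorithms.} Recent examples expose failures of deflation \cite{kumar} and poor solutions of the restarted truncated power method \cite{iak}. A two-cycle of the Douglas--Rachford method for sparse feasibility appears in \cite{hesse}. These concern the quality of the output or particular trajectories. Our lower bound holds on the whole state space.

\emph{4. Nonexistence of objectives.} Baillon, Combettes and Cominetti \cite{bcc} prove that cycles of periodic projections onto three or more convex sets have no variational characterization. Reehorst and Schniter \cite{red} use an asymmetric Jacobian to exclude regularizers for certain denoising iterations. Our obstruction is also a differential form that is not closed, but we exclude even objectives that depend arbitrarily on the input.

\emph{5. Simulation of flows.} Smale \cite{smale} embeds arbitrary dynamics in competitive systems. Andrade, Frongillo and Piliouras \cite{afp} do so approximately for replicator dynamics. We take from them the plan of placing the target flow on an attracting submanifold.

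We know of no earlier answer to the question on T-en, and of no earlier proof that (\ref{eq:alg}) can fail to converge.

\section{Which Truncations Have an Objective}\label{sec:main}
We first give the idea, then define the rules, and then state the results. It is convenient to use $Q=R^T$ as the state. Table~\ref{tab:not} collects the notation.

\begin{table}[h]
\caption{Notation.}\label{tab:not}
\begin{center}\small
\begin{tabular}{|c||p{10cm}|}\hline
symbol & meaning\\\hline\hline
$Q$, $Q^+$ & current and next state in $O(r)$, so that $Z=VQ$\\\hline
$g_V(q)$ & $V^TT(Vq)/\|T(Vq)\|$, for a unit vector $q\in S^{r-1}$\\\hline
$\skw(M)$ & $(M-M^T)/2$\\\hline
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ & Euclidean or Frobenius inner product and norm\\\hline
$\nabla$ & gradient on the sphere or on $SO(r)$, in the induced metric\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Motivation}
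The input enters (\ref{eq:alg}) only through $g_V$:
\begin{equation}\label{eq:red}
V^TX=[g_V(Q_1),\dots,g_V(Q_r)],\qquad Q^+=\Polar(V^TX).
\end{equation}
Informally, each column pulls the basis in a direction that makes that column sparser. An objective can add up these pulls if the gains of different columns are exchanged at consistent rates. Under T-en, the rate of a column depends on its current threshold. Under T-$\ell_0$, it depends on its retained energy. A column can then gain sparsity while its rate is high and return it while its rate is low. Repeating this can keep the basis turning forever.

\subsection{Truncation Types}\label{sec:types}
\textbf{Entrywise rules.} Fix $t>0$ and an odd function $u$ with $u=0$ on $[0,t]$ and $0<u(y)\le y$ for $y>t$. Assume that $u$ has finitely many discontinuities and is left-continuous on $(0,\infty)$. The rule is
\[
T(z)_j=u(\sqrt p\,z_j)/\sqrt p .
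\]
This family contains T-$\ell_0$ and T-$\ell_1$ with threshold $t/\sqrt p$; the default in \cite{hu} is $t=1$. It also contains SCAD, firm and garrote thresholding.

\textbf{Budget rules.} Fix $0<\lambda<1$ and $0\le\gamma\le2$. Sort the entries of $z$ by increasing magnitude, breaking ties in any fixed way. Set to zero the longest initial segment whose sum of $|z_j|^\gamma$ is at most $\lambda\sum_{j=1}^p|z_j|^\gamma$, where $0^0=1$. This is T-sp for $\gamma=0$ and T-en for $\gamma=2$.

A rule is \textbf{exceptional} if $u(y)$ is a constant multiple of $y-t$ for $y>t$, or if $\gamma=0$. All other rules of the two families are \textbf{ordinary}. In particular, T-$\ell_0$ and T-en are ordinary.

\subsection{Convergence Analysis}
We answer three questions.

(1) For which rules does the iteration always approach stationarity?

(2) For the other rules, can a better start or a better rotation update help?

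(3) What can the iteration do when it does not converge?

\begin{definition}
An input $V$, with $V^TV=I$, is \textbf{admissible} if $T(Vq)\ne0$ for all unit $q$. The \textbf{residual} of $Q\in O(r)$ is $\Res(Q)=\|\skw(Z^TX)\|$, where $Z=VQ$ and $X$ is given by (\ref{eq:alg}). We call $Q$ \textbf{stationary} if $\Res(Q)=0$.
\end{definition}

If $R$ solves the Procrustes problem $\min_R\|V-XR\|$, then $Z^TX$ is symmetric. Hence every fixed point is stationary.

\begin{definition}\label{df:obj}
Given $T$ and $V$, a function $J(X,R)$ with values in $(-\infty,\infty]$ is an \textbf{objective} if it attains a finite minimum, the truncation step never increases it, and the rotation step strictly decreases it whenever it is finite and $R$ does not already solve the Procrustes problem for $X$.
\end{definition}

We ask for no continuity and no formula, and $J$ may depend on $V$ in any way.

\begin{definition}
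Fix $T$ and $r$. A property holds on a \textbf{robust family} of inputs if there are $\delta>0$, $p_0$, and matrices $V_p\in\R^{p\times r}$ with orthonormal columns for all $p\ge p_0$, such that every $V$ with $V^TV=I$ and $\|V-V_p\|\le\delta$ is admissible and has the property.
\end{definition}

Every $V$ with orthonormal columns is the loading matrix of centered data with $r$ distinct positive singular values. Near such data the loadings can be chosen continuously. A robust family therefore gives a nonempty open set of data matrices in each large dimension.

\subsubsection{Exceptional Rules}
\begin{proposition}\label{pr:pos}
Let $V$ be admissible. Suppose that for some penalty $\Phi\not\equiv\infty$ with values in $(-\infty,\infty]$, and for every unit $z$ in the range of $V$, the vector $T(z)/\|T(z)\|$ maximizes $\langle z,x\rangle-\Phi(x)$ over unit $x$. Then an objective and a stationary point exist, and every run satisfies
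\[
\sum_{k\ge0}\Res(Q^{(k)})^2\le4r^{3/2}.
\]
The hypothesis holds for every exceptional rule.
\end{proposition}

The proof is in Appendix~\ref{ap:pos}.

\subsubsection{A Lower Bound for Ordinary Rules}
\begin{theorem}\label{th:lower}
Let $T$ be ordinary and $r\ge2$. There is $c=c(T,r)>0$ such that, on a robust family of inputs,
\[
\Res(Q)\ge c\qquad\text{for every }Q\in O(r).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The bound does not refer to the way $Q$ is updated. No restart, damping or exhaustive search can bring the residual below $c$.

\begin{corollary}\label{co:obj}
On the inputs of Theorem~\ref{th:lower}, SPCArt has no fixed point and no objective. Every step of every run satisfies
\[
\|X^{(k+1)}-X^{(k)}\|\ge c,\qquad\|R^{(k+1)}-R^{(k)}\|\ge c/\sqrt r .
\]
Consequently, for each $r\ge2$, an entrywise or budget rule has an objective on all admissible inputs of all dimensions if and only if it is exceptional.
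\end{corollary}

\begin{proof}
There is no stationary point, hence no fixed point. Suppose that $(X,R)$ minimizes an objective. After the truncation step the pair is still a minimizer. Now $Z^TX$ is not symmetric, so the rotation step decreases the objective, a contradiction.

Let $(Z,X)$ and $(Z^+,X^+)$ be consecutive iterates. Since $(Z^+)^TX$ is symmetric,
\begin{align*}
c&\le\|\skw((Z^+)^T(X^+-X))\|\le\|X^+-X\|,\\
c&\le\|\skw((Z-Z^+)^TX)\|\le\sqrt r\,\|Q-Q^+\|.
\end{align*}
The last assertion follows by combining this with Proposition~\ref{pr:pos}.
\end{proof}

Taking $\gamma=2$ answers the question of \cite{hu} negatively for every $\lambda\in(0,1)$.

\subsubsection{Simulation of Flows}
\begin{theorem}\label{th:sim}
Let $n\ge2$ and $r\ge2n$. There is a smooth map $\pi$ from a neighborhood of $I$ in $SO(r)$ to $\R^n$, depending only on $n$ and $r$, with the following property.

Let $T$ be ordinary, let $F$ be a smooth vector field on $\R^n$ with $\langle F(x),x\rangle<0$ for $\|x\|=1$, and let $\eta>0$. Then there are $h\in(0,\eta)$ and a compact neighborhood $\mathcal N$ of $I$, mapped by $\pi$ onto the closed unit ball, such that on a robust family of inputs every $Q\in\mathcal N$ satisfies
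\[
Q^+\in\mathcal N,\qquad\|\pi(Q^+)-\pi(Q)-hF(\pi(Q))\|\le h\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{ap:sim}. The estimate holds at every step of an infinite run. By Gronwall's inequality, $\pi(Q^{(k)})$ is within $O(\eta)$ of the corresponding solution of $\dot x=F(x)$ at time $kh$, on any fixed time interval. Replacing $V$ by $VQ^{(0)}$ turns any start in $\mathcal N$ into the standard start $R=I$.

For example, the Lorenz field points into a sufficiently large, suitably centered ball. So SPCArt with six loadings and the default hard threshold can track the Lorenz system.

\section{A Unified View of the Truncation Types}\label{sec:view}
Both theorems follow from one description of $g_V$ for large $p$. We take the rows of $\sqrt p\,V$ to be approximately a sample from a law on $\R^r$. The entries of $\sqrt p\,Vq$ then follow its marginal in direction $q$. We will prescribe all these marginals at once.

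\subsection{The One-Form of a Rule}
Let $f_0(y)\propto(1+y^2/3)^{-3}$ be the Student density with five degrees of freedom and unit variance. Let $\mathcal P$ be the space of real even functions on $\R$ whose Fourier transforms are smooth and compactly supported in $\R\setminus\{0\}$. These functions decay rapidly, and all their moments vanish. For $\psi_1,\psi_2\in\mathcal P$ and small $s\in\R^2$,
\[
f_s=f_0+s_1\psi_1+s_2\psi_2
\]
is therefore a positive probability density.

On entries with density $f_s$, a rule acts through a scalar function $u_s$. For an entrywise rule, $u_s=u$. For a budget rule, $u_s(y)=y\one_{|y|>t(s)}$, where $t(s)>0$ is determined by
\begin{equation}\label{eq:thr}
\int_{|y|>t(s)}|y|^\gamma f_s=(1-\lambda)\int|y|^\gamma f_s .
\end{equation}
The function $t(s)$ is smooth by the implicit function theorem. Put $\Psi_s(y)=\int_0^yu_s$, and define
\begin{equation}\label{eq:omega}
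\nu(s)=\Big(\int u_s^2f_s\Big)^{1/2},\qquad
m(s)=\frac1{\nu(s)}\int y\,u_sf_s,\qquad
\omega=\frac1{\nu(s)}\sum_{k=1}^2\Big(\int\Psi_s\psi_k\Big)ds_k .
\end{equation}
These are smooth near $s=0$, and $\nu,m>0$. The one-form $\omega$ measures the pull of a column.

For hard thresholding at a level $t$, constant or not, let $e=\int_{|y|>t}y^2f_s$ be the retained energy and $\kappa=\int_{|y|>t}f_s$ the retained fraction. Then $\Psi_s=(y^2-t^2)_+/2$. The terms containing $dt$ cancel in $de-t^2d\kappa$, so
\begin{equation}\label{eq:hard}
\omega=\frac{de-t^2\,d\kappa}{2\sqrt e}.
\end{equation}
For soft thresholding $\Psi_s=u^2/2$, so $\omega=d\nu$. Table~\ref{tab:form} lists the four types.

\begin{table}[h]
\caption{The one-form of each truncation type in \cite{hu}.}\label{tab:form}
\begin{center}\small
\begin{tabular}{|c||c|c|c|}\hline
type & held fixed & $\omega$ & closed for all $\psi_1,\psi_2$\\\hline\hline
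T-$\ell_1$ & $t$ & $d\nu$ & yes\\\hline
T-sp & $\kappa$ & $d\sqrt e$ & yes\\\hline
T-$\ell_0$ & $t$ & $d(e-t^2\kappa)/(2\sqrt e)$ & no\\\hline
T-en & $e$ & $-t^2\,d\kappa/(2\sqrt{1-\lambda})$ & no\\\hline
\end{tabular}
\end{center}
\end{table}

For every ordinary rule, $\psi_1,\psi_2$ can be chosen so that $\omega=(1+b)\,da$ in some coordinates $(a,b)$ centered at $s=0$. Here $a$ plays the part of the gain and $1+b$ that of its rate. The next result says that they can be assigned independently in every direction.

\begin{proposition}\label{pr:real}
Let $T$ be ordinary and $r\ge2$. There are $\varepsilon_0>0$ and a smooth positive function $m$ near the origin of $\R^2$ with the following property. Let $a,b$ be smooth even functions on $S^{r-1}$ with $C^{r+5}$ norms at most $\varepsilon_0$, and put
\begin{equation}\label{eq:g}
g(q)=m(a(q),b(q))\,q+(1+b(q))\,\nabla a(q).
\end{equation}
For every $\eta'>0$, the bound $\sup_q\|g_V(q)-g(q)\|\le\eta'$ holds on a robust family of inputs.
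\end{proposition}

The proof is in Appendix~\ref{ap:real}.

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:proof}
To first order, the tangential part of (\ref{eq:g}) is a gradient, and a gradient must vanish somewhere on $O(r)$. We therefore take $a$ to be a traceless quadratic form to first order. Its sum over any orthonormal basis is zero, so the second-order term decides.

For $q\in S^{r-1}$ let $\zeta=q_1+\mathrm iq_2$. Choose
\[
a=\varepsilon\re\zeta^2+\frac{\varepsilon^2}4\re\zeta^4,\qquad b=-\varepsilon\im\zeta^2,
\]
with $0<\varepsilon\le1/2$ small enough for Proposition~\ref{pr:real}. Let $K=e_2e_1^T-e_1e_2^T$, where $e_i$ are the coordinate vectors. Along $\dot q=Kq$ we have $\dot\zeta=\mathrm i\zeta$. Since $Kq\perp q$,
\begin{align*}
\langle g(q),Kq\rangle
&=(1-\varepsilon\im\zeta^2)(-2\varepsilon\im\zeta^2+\varepsilon^2\re\zeta^4)\\
&=-2\varepsilon\im\zeta^2+\varepsilon^2|\zeta|^4-\varepsilon^3(\im\zeta^2)(\re\zeta^4)\\
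&\ge-2\varepsilon\im\zeta^2+\tfrac12\varepsilon^2|\zeta|^4 .
\end{align*}
We used $\re\zeta^4+2(\im\zeta^2)^2=|\zeta|^4$ and $|\zeta|\le1$.

Let $Q\in O(r)$ and $G=[g(Q_1),\dots,g(Q_r)]$. The first two rows of $Q$ are orthonormal, so $\sum_i\zeta(Q_i)^2=0$ and $\sum_i|\zeta(Q_i)|^2=2$. By Cauchy--Schwarz, $\sum_i|\zeta(Q_i)|^4\ge4/r$. Summing over the columns gives
\[
\frac{2\varepsilon^2}r\le\langle G,KQ\rangle=\langle\skw(Q^TG),Q^TKQ\rangle\le\sqrt2\,\|\skw(Q^TG)\| .
\]
By (\ref{eq:red}) and Proposition~\ref{pr:real}, on a robust family we have $\Res(Q)\ge\sqrt2\,\varepsilon^2/r-\sqrt r\,\eta'$ for all $Q$. For small $\eta'$ this is at least $c=\varepsilon^2/r$. \qed

\section{Explicit Examples}\label{sec:ex}
The constant in Theorem~\ref{th:lower} may be small enough for a numerical test to stop the run. The test in \cite{hu} is $\|X^{(k+1)}-X^{(k)}\|/\sqrt r<0.01$, together with a cap on the number of iterations. On the following inputs only the cap ends the run. Put
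\[
B_{\rm en}=\begin{pmatrix}2&10\\3&-4\\4&-4\\-4&3\\10&2\end{pmatrix},\qquad
B_0=\begin{pmatrix}-73&82\\77&2\\108&108\\2&77\\82&-73\end{pmatrix},\qquad
Q(\tau)=\frac1{\sqrt{1+\tau^2}}\begin{pmatrix}1&-\tau\\\tau&1\end{pmatrix}.
\]
Then $B_{\rm en}^TB_{\rm en}=145I$ and $B_0^TB_0=29650I$.

\begin{proposition}\label{pr:ex}
Start SPCArt from $R=I$.

(1) For T-en with $\lambda=0.09$ and $V=B_{\rm en}Q(0.03)/\sqrt{145}$, every step has $\|X^{(k+1)}-X^{(k)}\|/\sqrt2>0.23$.

(2) For T-$\ell_0$ with threshold $1/\sqrt5$ and $V=B_0Q(0.01)/\sqrt{29650}$, every step has $\|X^{(k+1)}-X^{(k)}\|/\sqrt2>0.49$.

Both statements persist under sufficiently small perturbations of $V$.
\end{proposition}

\begin{proof}
Write $B$ for either matrix. In state $\tau$, the columns of $Z$ are proportional to $B(1,\tau)^T$ and $B(-\tau,1)^T$. We find an interval $\mathcal I$ of positive numbers that is mapped into the interior of $-\mathcal I$.

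\emph{Supports.} In (1), take $\mathcal I=[0.01,0.05]$. The two vectors are
\[
(2+10\tau,\,3-4\tau,\,4-4\tau,\,-4+3\tau,\,10+2\tau),\quad
(10-2\tau,\,-4-3\tau,\,-4-4\tau,\,3+4\tau,\,2-10\tau).
\]
The budget is $13.05(1+\tau^2)$. The two smallest entries have energy $13+16\tau+116\tau^2$ in the first vector and $13-16\tau+116\tau^2$ in the second. So the supports are $\{2,3,4,5\}$ and $\{1,2,3\}$.

In (2), take $\mathcal I=[0.004,0.014]$. The two vectors are
\begin{gather*}
(-73+82\tau,\,77+2\tau,\,108+108\tau,\,2+77\tau,\,82-73\tau),\\
(82+73\tau,\,2-77\tau,\,108-108\tau,\,77-2\tau,\,-73-82\tau).
\end{gather*}
The squared threshold is $5930(1+\tau^2)$. The entry $77+2\tau$ survives because $308\tau>1+5926\tau^2$ on $\mathcal I$. The supports are $\{2,3,5\}$ and $\{1,3\}$.

\emph{Update.} Let $H(\tau)$ be the sum of the norms of the two truncated vectors. In the two cases,
\begin{align*}
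H(\tau)&=\sqrt{141-40\tau+45\tau^2}+\sqrt{132+16\tau+29\tau^2},\\
H(\tau)&=\sqrt{24317+11664\tau+16997\tau^2}+\sqrt{18388-11356\tau+16993\tau^2}.
\end{align*}
Direct multiplication shows that $G=B^TX$ is diagonally dominant with positive diagonal, and that $G_{21}-G_{12}=H'$ and $G_{11}+G_{22}=H-\tau H'$. Hence $\Polar(G)=Q(\tau^+)$ with
\[
\tau^+=\frac{H'}{H-\tau H'},\qquad\frac{d\tau^+}{d\tau}=\frac{HH''}{(H-\tau H')^2}\ge0,
\]
since $H$ is convex. It suffices to evaluate the endpoints. To four decimals, (1) gives $0.01\mapsto-0.0397$ and $0.05\mapsto-0.0293$, and (2) gives $0.004\mapsto-0.0124$ and $0.014\mapsto-0.0051$. All four values lie inside $-\mathcal I$.

\emph{Symmetry.} Changing $\tau$ to $-\tau$ exchanges the two vectors and reverses their entries, up to the sign of the middle entry. So the update is odd, and the run alternates between $\mathcal I$ and $-\mathcal I$.

At each step, entry 2 of $X_1$ and entry 4 of $X_2$ both switch between zero and a nonzero value. Its magnitude is at least $2.8/11.9>0.23$ in (1), and at least $77/156.5>0.49$ in (2). The support comparisons and the inclusions are strict on compact intervals, so they survive small perturbations.
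\end{proof}

\section{Conclusion}\label{sec:end}
Among entrywise and budget rules, T-$\ell_1$ (up to scaling) and T-sp are the only ones for which SPCArt with $r\ge2$ has an objective on every admissible input. For the others, including T-en and normalized T-$\ell_0$, a convergence theorem valid in all dimensions needs assumptions on the data. The bounds of \cite{hu} on sparsity, deviation and orthogonality hold at each iterate and are unaffected.

Hard thresholding can be repaired. One may omit the normalization during the iteration. Alternatively, one may keep the $k$ largest entries of $z$, choosing $k\ge1$ to maximize their Euclidean norm minus $\mu k$ for a fixed $\mu>0$. This rule satisfies Proposition~\ref{pr:pos} with $\Phi(x)=\mu\|x\|_0$.

Two questions remain. (1) What is the largest possible $c$ in Theorem~\ref{th:lower}? Our proof gives no useful numerical value for $c$ or $p_0$. (2) Which conditions on the data explain the convergence observed in the experiments of \cite{hu}?

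\appendix
\section{Proof for the Exceptional Rules}\label{ap:pos}
\begin{proof}[Proof of Proposition~\ref{pr:pos}]
Let
\[
\mathcal E(Q)=\sum_i\max_{\|x\|=1}\big(\langle VQ_i,x\rangle-\Phi(x)\big).
\]
Each term is $1$-Lipschitz in $Q_i$. So $\mathcal E$ attains its maximum and varies by at most $2r$. It follows that $J(X,R)=\sum_i\Phi(X_i)-\tr(Z^TX)$ attains its minimum. Both steps minimize $J$ exactly, and its minimizers in $R$ are the Procrustes solutions. Hence $J$ is an objective.

Put $M=Z^TX$ and $\Omega=\skw(M)$. The operator norm of $M$ is at most $\sqrt r$. Thus $h\mapsto\langle\exp(h\Omega),M\rangle$ has slope $\|\Omega\|^2$ at zero, and its second derivative is at most $\sqrt r\,\|\Omega\|^2$ in magnitude. Taking $h=1/\sqrt r$ gives
\[
\mathcal E(Q^+)-\mathcal E(Q)\ge\max_{O\in O(r)}\langle O,M\rangle-\tr M\ge\frac{\Res(Q)^2}{2\sqrt r}.
\]
A maximizer of $\mathcal E$ is therefore stationary, and summation gives the stated bound.

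For soft thresholding take $\Phi(x)=(t/\sqrt p)\|x\|_1$. For T-sp take $\Phi(x)=0$ if $\|x\|_0\le p-\lfloor\lambda p\rfloor$, and $\Phi(x)=\infty$ otherwise. The normalized truncations are the maximizers in both cases \cite[Section 3.2 and Appendix A]{hu}.
\end{proof}

\section{Proof of Proposition~\ref{pr:real}}\label{ap:real}
We choose $\psi_1,\psi_2$, construct a law on $\R^r$ with the required marginals, and pass to finite $p$.

\subsection{Choice of the Perturbations}
\begin{lemma}\label{le:dual}
Let $w_1,\dots,w_k$ be even Borel functions of polynomial growth. Suppose that no nontrivial linear combination of them equals a polynomial almost everywhere. Then $\psi\mapsto(\int w_i\psi)_{i\le k}$ maps $\mathcal P$ onto $\R^k$.
\end{lemma}

\begin{proof}
Otherwise a nontrivial combination $w$ annihilates $\mathcal P$. Let $\chi$ have Fourier transform in $C_c^\infty(\R\setminus\{0\})$. The real and imaginary parts of its even part lie in $\mathcal P$, and $w$ annihilates its odd part. So $\int w\chi=0$. The distribution $\widehat w$ is thus supported at the origin, and $w$ is a polynomial.
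\end{proof}

\begin{lemma}\label{le:curv}
For every ordinary rule there are $\psi_1,\psi_2\in\mathcal P$ and smooth coordinates $(a,b)$ centered at $s=0$ in which $\omega=(1+b)\,da$.
\end{lemma}

\begin{proof}
It suffices to arrange that $\omega\ne0$ and $d\omega\ne0$ at the origin. Indeed, a nonvanishing one-form in the plane has a local integrating factor. So $\omega=(1+b)\,da$, and we can normalize $a(0)=b(0)=0$. Then $db\wedge da=d\omega\ne0$, so $(a,b)$ are coordinates.

\emph{Entrywise rules.} Here $\Psi=\Psi_s$ does not depend on $s$. Both $\Psi$ and $u^2$ vanish on $[-t,t]$ and are positive outside it. If a nontrivial combination of them is a polynomial, that polynomial is zero, so $u^2=C\Psi$ almost everywhere for some $C>0$. On $(t,\infty)$ the locally Lipschitz function $\sqrt\Psi$ then has derivative $\sqrt C/2$ almost everywhere. This gives $u(y)=C(y-t)/2$ almost everywhere there, and everywhere by left continuity. The rule would be exceptional.

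For an ordinary rule, Lemma~\ref{le:dual} therefore lets us impose $\int\Psi\psi_k=\delta_{1k}$ and $\int u^2\psi_k=\delta_{2k}$. Then $\omega=(\nu(0)^2+s_2)^{-1/2}ds_1$, which has both required properties.

\emph{Budget rules.} Let $0<\gamma\le2$ and $t_0=t(0)$. Put
\[
w_1=\one_{|y|>t_0},\qquad w_2=y^2w_1,\qquad w_3=|y|^\gamma(w_1-1+\lambda),\qquad
\ell_i=\sum_k\Big(\int w_i\psi_k\Big)ds_k .
\]
We choose $\psi_1,\psi_2$ so that
\[
\ell_1=ds_1,\qquad\ell_2=t_0^2\,ds_2,\qquad\ell_3=t_0^\gamma\,ds_2 .
\]
For $\gamma<2$, Lemma~\ref{le:dual} applies to all three functions, because $|y|^\gamma$ is not a polynomial on $(-t_0,t_0)$. For $\gamma=2$ it applies to $w_1,w_2$, and $\ell_3=\ell_2$ because $w_3-w_2$ is a polynomial.

Differentiating (\ref{eq:thr}) at the origin gives $\ell_3=2t_0^\gamma f_0(t_0)\,dt$. At that point we therefore have
\[
dt=\frac{ds_2}{2f_0(t_0)},\qquad d\kappa=\ell_1-2f_0(t_0)\,dt=ds_1-ds_2,\qquad de=\ell_2-2t_0^2f_0(t_0)\,dt=0 .
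\]
By (\ref{eq:hard}), at the origin $\omega=-t_0^2\,d\kappa/(2\sqrt e)\ne0$ and $d\omega=-(t_0/\sqrt e)\,dt\wedge d\kappa\ne0$.
\end{proof}

\subsection{A Law with Prescribed Marginals}
Express the function $m$ of (\ref{eq:omega}) in the coordinates of Lemma~\ref{le:curv}. Given the functions $a,b$ of Proposition~\ref{pr:real}, let $s(q)$ be the point with coordinates $(a(q),b(q))$. It is smooth and even in $q$, and its $C^{r+5}$ norm is $O(\varepsilon_0)$.

We use the Fourier construction behind the range theorem for the Radon transform \cite{helgason}. Let
\[
\rho_0(v)\propto(1+\|v\|^2/3)^{-(r+5)/2}
\]
be the multivariate Student density. Its covariance is $I$, and its marginal in every direction is $f_0$. Define $\rho_1,\rho_2$ by
\[
\widehat\rho_k(\xi)=s_k(\xi/\|\xi\|)\,\widehat\psi_k(\|\xi\|).
\]
These transforms are real, even, smooth and supported in a fixed annulus. So each $\rho_k$ is a real even Schwartz function whose moments all vanish. Integration by parts gives
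\[
|\rho_k(v)|\le C\|s_k\|_{C^{r+5}}(1+\|v\|)^{-r-5}.
\]
For small $\varepsilon_0$, the sum $\rho=\rho_0+\rho_1+\rho_2$ is thus a positive probability density with mean zero and covariance $I$. Since $\widehat\rho_k(\tau q)=s_k(q)\widehat\psi_k(\tau)$ for all real $\tau$, its marginal in direction $q$ is exactly $f_{s(q)}$.

Let $v$ have density $\rho$. Fix $q$, and put $s=s(q)$ and $y=\langle v,q\rangle$. We claim that
\begin{equation}\label{eq:pop}
\frac{\E[v\,u_s(y)]}{(\E\,u_s(y)^2)^{1/2}}=g(q).
\end{equation}
The denominator is $\nu(s)$, and the component of the left side along $q$ is $m$. For the tangential part, keep $s$ fixed and differentiate
\[
\E\,\Psi_s(\langle v,q'\rangle)=\int\Psi_sf_0+\sum_ks_k(q')\int\Psi_s\psi_k
\]
in $q'\in S^{r-1}$ at $q'=q$. Dominated convergence applies, because $|u_s(y)|\le|y|$ and $y$ almost surely avoids the discontinuities of $u_s$. So the tangential part of $\E[v\,u_s(y)]$ is $\sum_k(\int\Psi_s\psi_k)\nabla s_k(q)$. Dividing by $\nu(s)$ and using $\omega=(1+b)\,da$ proves (\ref{eq:pop}).

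\subsection{Finite Inputs}
Fix a sequence $v_1,v_2,\dots$ whose empirical laws converge to $\rho$ weakly and in second moments. Almost every independent sample has this property. Let $W_p$ have rows $v_j^T/\sqrt p$ for $j\le p$. For large $p$ put $V_p=W_p(W_p^TW_p)^{-1/2}$. Then $\|V_p-W_p\|\to0$.

Suppose that no $\delta$ and $p_0$ work for a given $\eta'$. Then, along a sequence $p\to\infty$, there are inputs $V$ with $\|V-V_p\|\to0$ and unit vectors $q_p\to q$ such that either $T(Vq_p)=0$ or $\|g_V(q_p)-g(q_p)\|>\eta'$. Let $v_j'$ be the rows of $\sqrt p\,V$, and let $y_j=\langle v_j',q_p\rangle$. Then
\[
\frac1p\sum_{j\le p}\big(\|v_j'-v_j\|^2+|y_j-\langle v_j,q\rangle|^2\big)\to0 .
\]
So the empirical law of $(v_j',y_j)$ converges to the law of $(v,y)$ weakly and in second moments. Empirical means therefore converge for every Borel function of at most quadratic growth that is continuous almost everywhere under the limit law.

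For an entrywise rule, apply this to $v\,u(y)$ and $u(y)^2$. By (\ref{eq:pop}), $T(Vq_p)\ne0$ eventually and $g_V(q_p)\to g(q)$.

For a budget rule, take $0<t'<t(s(q))<t''$. Apply the convergence to $|y|^\gamma$, $|y|^\gamma\one_{|y|\le t'}$ and $|y|^\gamma\one_{|y|\le t''}$. Since $f_{s(q)}>0$, eventually all entries with $|y_j|\le t'$ are removed and all entries with $|y_j|>t''$ are kept. The two empirical means that define $g_V(q_p)$ then differ from those for the fixed threshold $t(s(q))$ by at most the empirical mean of
\[
(\|v\||y|+y^2)\one_{t'<|y|\le t''}.
\]
The limit of this mean tends to zero as $t',t''\to t(s(q))$. Again $T(Vq_p)\ne0$ and $g_V(q_p)\to g(q)$.

Since $g$ is continuous, both cases give a contradiction. \qed

\section{Proof of Theorem~\ref{th:sim}}\label{ap:sim}
The pull on a column depends on that column alone. We therefore build a submanifold on which each single column determines the whole state, and make it attracting.

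\subsection{The Submanifold}
For $1\le k\le n$, let $\Gamma_k$ be the graph on $\{1,\dots,r\}$ with the following edges:
\begin{itemize}
\item $\{k,n+k\}$, and $\{k,j\}$ for $j>2n$;
\item $\{k,l\}$ and $\{n+k,n+l\}$ for $k<l\le n$;
\item $\{k,n+l\}$ and $\{n+k,l\}$ for $1\le l<k$.
\end{itemize}
These are edge-disjoint spanning trees. Let $K_k$ be the skew matrix with $(K_k)_{ji}=1=-(K_k)_{ij}$ for each edge $\{i,j\}$ of $\Gamma_k$ with $i<j$, and zeros elsewhere. Let $\mathfrak m$ be the span of $K_1,\dots,K_n$. Put
\[
\phi(q)=\sum_{k\le n}q_kq_{n+k},\qquad x_i(Q)=\phi(Q_i)\quad(1\le i\le r).
\]
The rows of $Q$ are orthogonal, so $\sum_{i=1}^rx_i=0$ on $SO(r)$. We need three further facts.

(i) For each $i$, the vectors $K_1e_i,\dots,K_ne_i$ are nonzero and have disjoint supports. Hence they are independent.

(ii) If $K$ is skew and $Ke_i\in\mathfrak me_i$ for all $i$, then $K\in\mathfrak m$. To see this, write $Ke_i=\sum_kc_{ik}K_ke_i$. Skew symmetry gives $c_{ik}=c_{jk}$ along each edge $\{i,j\}$ of $\Gamma_k$. By connectedness, $c_{ik}$ does not depend on $i$.

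(iii) For $i\le n$, the derivative of $x_i$ at $I$ in direction $K_k$ is $(K_k)_{n+i,i}=\delta_{ik}$.

Let $\mathcal M$ be the exponential of a small open ball about zero in $\mathfrak m$. By (iii), $x=(x_1,\dots,x_n)$ is a chart on $\mathcal M$. By (i), each map $Q\mapsto Q_i$ embeds $\mathcal M$ as a submanifold $\mathcal M_i$ of the sphere. Let $\Pi$ be the nearest-point projection onto $\mathcal M$, and put
\[
D(Q)=\|Q-\Pi(Q)\|,\qquad P(Q)=\sum_{i=1}^r\operatorname{dist}(Q_i,\mathcal M_i)^2 .
\]
Choose a small open neighborhood $U$ of $I$ on which $\Pi$, $D^2$ and $P$ are smooth. We also require that for $Q\in U$ each $Q_i$ lies in a small cap about $e_i$ on which the projection onto $\mathcal M_i$ is smooth. These caps and their negatives are taken to be disjoint.

After shrinking $U$, there are $c_1,C_1>0$ such that on $U$
\begin{equation}\label{eq:attr}
\langle\nabla P,\nabla(D^2)\rangle\ge c_1D^2,\qquad\|d\Pi(\nabla P)\|\le C_1D^2 .
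\end{equation}
Indeed, $P\ge0$ vanishes on $\mathcal M$, so its Hessian $\mathcal H$ at a point of $\mathcal M$ annihilates the tangent space of $\mathcal M$. At $I$ its quadratic form is $2\sum_i\operatorname{dist}(Ke_i,\mathfrak me_i)^2$, whose kernel is $\mathfrak m$ by (ii). Near $I$, therefore, $\mathcal H$ preserves the normal space of $\mathcal M$ in $SO(r)$ and is uniformly positive definite on it. Write $Q-\Pi(Q)=N+O(D^2)$ with $N$ in the normal space at $\Pi(Q)$. Then $\nabla P=\mathcal HN+O(D^2)$ and $\nabla(D^2)=2N+O(D^2)$. Also, $d\Pi$ is within $O(D)$ of the orthogonal projection onto the tangent space of $\mathcal M$. This gives (\ref{eq:attr}).

Choose $\sigma,D_0>0$ small, and put
\[
\pi=\sigma^{-1}\,x\circ\Pi,\qquad\mathcal N_0=\{Q\in U:\|\pi(Q)\|\le1,\ D(Q)\le D_0\}.
\]
Then $\mathcal N_0$ is compact, and $\pi$ maps $\mathcal M\cap\mathcal N_0$ onto the closed unit ball. Nothing so far depends on $T$, $F$ or $\eta$.

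\subsection{The Vector Field}
Along $\mathcal M$, the tangential parts of $\nabla x_1,\dots,\nabla x_n$ form a basis of the tangent space. So there are smooth functions $\beta_1,\dots,\beta_n$ on $\mathcal M$ such that
\[
d\pi\Big(\sum_{i\le n}\beta_i\nabla x_i\Big)=F\circ\pi\qquad\text{on }\mathcal M\cap U.
\]
Regard $\beta_i$ as a function on $\mathcal M_i$, and extend it to the cap about $e_i$ by projection. Put $\beta_i=0$ for $i>n$. Since the caps are disjoint, cutoff functions give smooth even functions $b_*$ and $P_*$ on the sphere with
\[
b_*(Q_i)=\beta_i(Q_i),\qquad P_*(Q_i)=\operatorname{dist}(Q_i,\mathcal M_i)^2
\]
for all $i$ and all $Q$ near $\mathcal N_0$. For $L>0$ define
\[
Y=\sum_{i=1}^rb_*(Q_i)\nabla x_i-L\nabla P .
\]
By (\ref{eq:attr}) there is $C_2>0$, independent of $L$, such that on $\mathcal N_0$
\begin{equation}\label{eq:Y}
\|d\pi(Y)-F\circ\pi\|\le C_2(D+LD^2),\qquad\langle Y,\nabla(D^2)\rangle\le C_2D-c_1LD^2 .
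\end{equation}
Let $D_1=2C_2/(c_1L)$ and $\mathcal N=\{Q\in\mathcal N_0:D(Q)\le D_1\}$. On $\mathcal N$ the first bound in (\ref{eq:Y}) is $O(1/L)$. Fix $L$ so large that $D_1<D_0$ and that this bound is smaller than both $\eta/2$ and $\min_{\|x\|=1}|\langle F(x),x\rangle|$. Then each of the two functions
\begin{equation}\label{eq:faces}
D^2-D_1^2,\qquad\|\pi\|^2-1
\end{equation}
has strictly negative derivative along $Y$ wherever it vanishes on $\mathcal N$.

\subsection{The Iteration}
For small $\varepsilon$, apply Proposition~\ref{pr:real} with
\[
a=\varepsilon\phi-\varepsilon^2LP_*,\qquad b=\varepsilon b_*,\qquad\eta'=\varepsilon^3 .
\]
All estimates below are uniform over $Q\in\mathcal N$ and over the resulting robust family. Let $G=[g(Q_1),\dots,g(Q_r)]$. Its orthogonal projection onto the tangent space of $SO(r)$ at $Q$ is
\[
Q\skw(Q^TG)=\sum_i(1+b(Q_i))\,\nabla_Q\,a(Q_i)=\varepsilon^2Y(Q)+O(\varepsilon^3).
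\]
The term of order $\varepsilon$ vanishes because $\sum_ix_i=0$. The symmetric part of $Q^TG$ is $m_0I+O(\varepsilon)$, where $m_0=m(0,0)>0$. Both estimates remain true with $V^TX=G+O(\varepsilon^3)$ in place of $G$.

The map $\Polar$ is smooth near $m_0I$ and equals $I$ on positive definite symmetric matrices. Its derivative at $m_0I$ in a skew direction $\Omega$ is $\Omega/m_0$. Therefore
\[
Q^+=Q\Polar(Q^TV^TX)=Q+hY(Q)+O(\varepsilon^3),\qquad h=\varepsilon^2/m_0 .
\]
For small $\varepsilon$ we have $h<\eta$ and $Q^+\in U$. Taylor's formula and (\ref{eq:Y}) give
\[
\|\pi(Q^+)-\pi(Q)-hF(\pi(Q))\|\le h\eta/2+O(\varepsilon^3)\le h\eta .
\]
Finally, consider either function in (\ref{eq:faces}). By compactness, its derivative along $Y$ is below a negative constant near its zero set in $\mathcal N$. On the rest of $\mathcal N$, the function itself is below a negative constant. In both cases it is negative at $Q^+$ for small $\varepsilon$. Hence $Q^+\in\mathcal N$. \qed

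\begin{thebibliography}{99}\small
\bibitem{hu} Z. Hu, G. Pan, Y. Wang and Z. Wu, ``Sparse principal component analysis via rotation and truncation,'' arXiv:1403.1430, 2014.
\bibitem{gpower} M. Journ\'ee, Y. Nesterov, P. Richt\'arik and R. Sepulchre, ``Generalized power method for sparse principal component analysis,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.
\bibitem{luss} R. Luss and M. Teboulle, ``Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint,'' \emph{SIAM Review}, vol.~55, 2013.
\bibitem{jennrich} R. I. Jennrich, ``A simple general procedure for orthogonal rotation,'' \emph{Psychometrika}, vol.~66, 2001.
\bibitem{solari} O. Shams Solari, ``Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates,'' arXiv:2610.25721, 2026.
\bibitem{xu} C. Xu, M. Yang and J. Zhang, ``Fast deflation sparse principal component analysis via subspace projections,'' arXiv:1912.01449, 2019.
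\bibitem{kumar} S. Kumar, P. Sarkar, K. Tian and P. Zhang, ``Combinatorial sparse PCA beyond the spiked identity model,'' arXiv:2603.02607, 2026.
\bibitem{iak} G. Iakovidis and A. Pensia, ``Fast algorithms for sparse PCA and robust sparse estimation,'' arXiv:2609.09701, 2026.
\bibitem{hesse} R. Hesse, D. R. Luke and P. Neumann, ``Alternating projections and Douglas--Rachford for sparse affine feasibility,'' arXiv:1307.2009, 2013.
\bibitem{bcc} J.-B. Baillon, P. L. Combettes and R. Cominetti, ``There is no variational characterization of the cycles in the method of periodic projections,'' \emph{J. Funct. Anal.}, vol.~262, 2012.
\bibitem{red} E. T. Reehorst and P. Schniter, ``Regularization by denoising: clarifications and new interpretations,'' \emph{IEEE Trans. Comput. Imaging}, vol.~5, 2019.
\bibitem{smale} S. Smale, ``On the differential equations of species in competition,'' \emph{J. Math. Biol.}, vol.~3, 1976.
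\bibitem{afp} G. P. Andrade, R. Frongillo and G. Piliouras, ``Learning in matrix games can be arbitrarily complex,'' arXiv:2103.03405, 2021.
\bibitem{helgason} S. Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, 1999.
\end{thebibliography}
\end{document}
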